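\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{popy}{Property}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\K{\mathcal K}
\def\ii{\mathrm i}
\def\osc{\operatorname{osc}}
\def\KL{\operatorname{KL}}
\def\lo{\underline d}
\def\up{\overline d}

\begin{document}

\title{\bf Data-driven confidence intervals and stationarity tests for the memory parameter of Gaussian processes: a classification of shape restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the memory parameter $d$ of a Gaussian fractionally integrated process admits confidence bounds and tests that adapt to the unknown second order behavior of the spectral density. On the semiparametric class of Bardet and Dola (2016), if the second order coefficient may vanish, no procedure combines the adaptive rate with asymptotic coverage, even pointwise. We then classify the shape restrictions on the logarithm of the short-memory factor: these are the cones of functions with a bounded number of monotone pieces that are stable under adding constants, and under zooming in and flattening at frequency zero. For lower bounds, as for upper bounds, there is a dichotomy. Either every uniformly valid bound is uninformative at the ARFIMA$(0,d,0)$ process, or there is a bound, valid at every sample size $N$, that attains the rate $(\log\log N/N)^{\beta/(1+2\beta)}$ for all smoothness indices $\beta$ at once. If both bounds exist, there is an interval of length of order $N^{-\beta/(1+2\beta)}$. Otherwise the iterated logarithm is unavoidable. For a monotone short-memory factor of known direction, we also construct a valid bound that attains the optimal constant at every strictly monotone factor with a regular second order expansion. Stationarity, non-stationarity and fractional unit roots tests follow.
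\end{abstract}

\section{Introduction}
A trajectory $(X_0,\ldots,X_N)$ of a fractionally integrated process is observed. We fix $d^+\in[1.25,1.5)$, put $D=(-0.5,d^+)$ and work with the following model.

\medskip\noindent
{\bf Model:} {\em the increments $U_t=X_t-X_{t-1}$ form a centered stationary Gaussian process with spectral density}
\begin{equation}\label{model}
f_{d,h}(\lambda)=\omega^{2-2d}\,e^{h(\omega)},\qquad \omega=\omega(\lambda)=|\sin(\lambda/2)|,\qquad d\in D,\quad h\in C[0,1].
\end{equation}
This covers the Gaussian $I(d)$ processes with $d\in D$ and a positive continuous short-memory factor, stationary ($d<0.5$) or not ($d\ge0.5$). A constant $h$ gives the ARFIMA$(0,d,0)$ process. The level of $X$ is unknown, so all procedures are functions of $U=(U_1,\ldots,U_N)$. The law of $U$ is denoted by $\P_{d,h}$.

If $h(u)-h(0)=O(u^\beta)$, the minimax rate for estimating $d$ is $N^{-\beta/(1+2\beta)}$ (Giraitis {\it et al.}, 1997; see also Soulier, 2009). It can be reached up to logarithmic factors when $\beta$ is unknown (Giraitis {\it et al.}, 2000, Andrews and Sun, 2004). A test or a confidence interval needs more than a rate, since the bias must be bounded from the data. This was the aim of Bardet and Dola (2012, 2016). They compute increment ratio estimators at several scales and select the scales at which these estimators agree best. From a central limit theorem for the resulting estimator they derive tests of $d<0.5$, of $d\geq 0.5$ and of $d=1$ with no bandwidth to choose. Their theorem concerns one fixed process at a time, as do the level statements for the recent test of Ould Haye and Philippe (2026). Uniformity is a real issue here. In the simulations of Bardet and Dola (2016), each stationarity test at level $5\%$ rejects a stationary AR$(1)$ process with coefficient $0.9$ more than half of the time when $N=500$. P\"otscher (2002) showed that uniform inference on $d$ fails over large classes of spectral densities, and Li {\it et al.} (2022) study the ambiguity caused by an autoregressive root close to one.

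Our question is the following: {\em which qualitative assumptions on $h$ make data-driven inference on $d$ possible, and how accurate can it be?} We give three results.
\begin{enumerate}
\item Smoothness alone does not suffice, even for pointwise coverage. If the second order coefficient is allowed to vanish, no estimator satisfies a data-driven central limit theorem at the adaptive rate (Theorem \ref{nogo}).
\item For the shape classes defined in Section \ref{shape}, one criterion decides the question (Theorems \ref{main} and \ref{lower}). Call a confidence bound {\em honest} if its coverage holds for every $N$ and every member of the class. An honest lower bound that is informative at ARFIMA$(0,d,0)$ exists if and only if the class cannot approximate $-\log u$. The same holds for upper bounds with $+\log u$. Whenever such a bound exists, it can be chosen adaptive to all $\beta>0$, up to an iterated logarithm. This loss disappears exactly when both bounds exist.
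\item If $h$ is only known to be monotone in a given direction, there is an honest bound that is asymptotically optimal, constant included, at every strictly monotone $h$ with a regular second order expansion (Theorem \ref{sharp}). Optimality refers to a prescribed quantile of the distance between the bound and $d$. The competitors are all honest bounds, including those designed for the true $h$.
\end{enumerate}
The construction behind the second result keeps the idea of Bardet and Dola of measuring the disagreement between scales. We prove that if a shape class allows an informative bound at all, then this disagreement, measured over enough scales, dominates the bias on the corresponding side.

The closest earlier results concern independent data. Low (1997) proved that honest intervals cannot adapt over H\"older classes, and Bull (2012) has a pointwise impossibility theorem for confidence bands. Adaptation is restored by self-similarity (Gin\'e and Nickl, 2010), by a polished tail condition (Szab\'o {\it et al.}, 2015), or by monotonicity or convexity (D\"umbgen, 2003, Cai {\it et al.}, 2013). Donoho (1988) studied functionals that admit only one-sided inference. Armstrong (2015) found an iterated logarithm in one-sided adaptive tests on a regression function at a point. Carpentier and Kim (2014, 2015) treat the tail index, and our lower bound with an iterated logarithm follows their use of Fano's inequality. The choice of optimal weights from a least favorable pair is that of Donoho (1994) and Armstrong and Koles\'ar (2018), and estimating these weights on a small part of the data is a device of Bickel (1982). We know of no earlier classification of this kind, and of no earlier honest adaptive bounds for the memory parameter under shape restrictions.

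Section \ref{shape} introduces the shape classes and the statistics. Section \ref{adapt} contains the confidence bounds and Section \ref{tests} the tests. Section \ref{conclu} discusses the limits of the results, and the proofs are gathered in Section \ref{proofs}.

\section{Shape classes and block log-energies}\label{shape}
For $d\geq0.5$, Assumption $IG(d,\beta)$ of Bardet and Dola (2016) asks that the increments be Gaussian and stationary, with a spectral density $f$ such that
$$
f(\lambda)=c_0|\lambda|^{2-2d}+c_1|\lambda|^{2-2d+\beta}+O\big(|\lambda|^{2-2d+\beta+\eta}\big),\qquad f'(\lambda)=O\big(|\lambda|^{1-2d}\big),
$$
for some $c_0>0$, $c_1\in\R$ and $\eta>0$. The first theorem explains why an assumption of another kind is needed.

\begin{thm}\label{nogo}
Let $0<\beta<2$ and $a>\beta/(1+2\beta)$. Let $(\up_N)$ be statistics such that $\P(\up_N\le d+N^{-a})\to1$ for every process satisfying $IG(d,2)$ with $c_1\ne0$ and $d\in(0.5,1.25)$. Then there is a process satisfying $IG(d,\beta)$, with $c_1=0$ and $d\in(0.5,1.25)$, for which
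$$
\liminf_{N\to\infty}\P(\up_N\ge d)=0 .
$$
The symmetric statement holds for lower bounds.
\end{thm}

\begin{rem}
Suppose that $(\widehat d_N-d)/\widehat s_N$ is asymptotically standard normal under $IG(d,\beta)$ for all $\beta\le2$ and $c_1\in\R$, and that $\widehat s_N$ is of order $N^{-2/5}$ up to logarithms when $\beta=2$ and $c_1\ne0$. Then $\up_N=\widehat d_N+\widehat s_N$ contradicts Theorem \ref{nogo}. Hence Theorem 2 of Bardet and Dola (2016) has to be read with $c_1\neq0$, and no other estimator removes this restriction.
\end{rem}

We now define assumptions that involve neither the size of $h$ nor a preferred frequency.

\medskip\noindent
{\bf Shape class:} {\em a nonempty set $\K\subset C[0,1]$ such that
\begin{itemize}
\item[\rm(K1)] if $h\in\K$, $c\in\R$, $t\ge0$ and $0<a\le1$, then $u\mapsto c+t\,h(au)$ belongs to $\K$;
\item[\rm(K2)] if $h\in\K$ and $0<a<1$, then $u\mapsto h(u\vee a)$ belongs to $\K$;
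\item[\rm(K3)] for some integer $J$, every $h\in\K$ is monotone on each of at most $J$ intervals covering $[0,1]$.
\end{itemize}
For $s=\pm1$, we say that $\K$ {\bf imitates} $s\log$ if for every $\varepsilon\in(0,1)$ there is $h\in\K$ with
\begin{equation}\label{imit}
\sup_{\varepsilon\le u\le1}|h(u)-s\log u|\le\varepsilon .
\end{equation}}

\begin{example}\label{exM}
The class $\mathcal M^+$ of nondecreasing functions imitates $+\log$ only. It contains the function $h$ of any finite sum of independent ARFIMA$(0,d_k,0)$ processes, and so covers a fractional signal observed with white noise. The class $\mathcal M^-$ of nonincreasing functions imitates $-\log$ only. Since $|1-ae^{\ii\lambda}|^2=(1-a)^2+4a\omega^2$, it covers the ARFIMA processes of any order with autoregressive polynomial $\prod(1-a_kz)$ and moving average polynomial $\prod(1+b_kz)$, where $a_k,b_k\in[0,1)$.
\end{example}

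\begin{example}
For $\gamma>0$, let $\mathcal S_\gamma$ be the class of all $h$ for which $|h(u)-h(0)|/u^\gamma$ is nondecreasing. No sign is prescribed. The class $\mathcal S_1$ contains every $h$ whose even extension is convex or concave. A member of $\mathcal S_\gamma$ is monotone and satisfies $|h(1)-h(1/2)|\ge(1-2^{-\gamma})|h(1)-h(0)|$. This is incompatible with \eqref{imit} for small $\varepsilon$, so $\mathcal S_\gamma$ imitates neither sign.
\end{example}

\begin{example}
Fix $\ell\ge1$ and $\gamma>0$, and consider the functions $c+\sum_{k\le\ell}c_k(u\vee a)^{\beta_k}$ with $a\in[0,1)$, arbitrary real coefficients and arbitrary exponents $\beta_k\ge\gamma$. They form a shape class, by Descartes' rule of signs. It imitates neither sign. Indeed, let $T$ be the unit shift in the variable $x=-\log u$. The operator $(T-1)\prod_k(T-e^{-\beta_k})/(1-e^{-\beta_k})$ has bounded coefficients, annihilates $c+\sum_kc_ke^{-\beta_kx}$ and maps $x$ to $1$. This excludes \eqref{imit} for small $\varepsilon$, since \eqref{imit} forces $a=O(\varepsilon)$. If all positive exponents are allowed, both signs are imitated, because $(u^\beta-1)/\beta\to\log u$ as $\beta\to0$.
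\end{example}

A shape class puts no bound on the range of the spectral density, so leakage between frequencies must be controlled. We use energies in subspaces that are almost confined to a frequency block, in the spirit of the multitaper method of Thomson (1982). Put
$$
M=\lceil\log^3N\rceil,\quad n=\Big\lfloor \frac N{4M}\Big\rfloor-1,\quad I_j=\Big[\frac{2\pi Mj}N,\frac{2\pi M(j+1)}N\Big],\quad u_j=\sin\frac{\pi Mj}N,\quad x_j=\log u_j .
$$
For a vector $v$ of length $N$, let $\widehat v(\lambda)=\sum_{t=1}^Nv_te^{\ii t\lambda}$ and let $|v|$ be its Euclidean norm. For large $N$, Lemma \ref{spaces} constructs subspaces $E_1,\ldots,E_n$ of $\R^N$, of a common dimension $\nu\sim2M$, such that
\begin{equation}\label{leak}
|\widehat v(\lambda)|\le N^{-15}|v|\qquad\text{for } v\in E_j,\quad \lambda\in[-\pi,\pi],\quad |\lambda|\notin I_j .
\end{equation}
Let $Q_j$ be the squared norm of the projection of $U$ on $E_j$. The {\em block log-energy} $Y_j$ is obtained by rounding $\log Q_j$ to the nearest multiple of $1/N$ and subtracting $\E\log(2\pi\chi^2_\nu)$. Define also the observable event
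$$
\Omega_N=\Big\{\min_{j\le n}Q_j\ge N^{-12}|U|^2\Big\},
$$
and write $\osc_bh=\max_{[0,b]}h-\min_{[0,b]}h$. The next result turns \eqref{model} into a regression with independent errors, with no assumption on $h$ beyond continuity.

\begin{prop}\label{coupling}
For $N$ larger than an absolute constant and all $(d,h)\in D\times C[0,1]$, there are independent random vectors $(Y_j^\circ,u_j',\xi_j,e_j)$, $1\le j\le n$, such that
\begin{equation}\label{reg}
Y_j^\circ=(2-2d)x_j+h(u_j')+\xi_j+e_j,\qquad u_j\le u_j'\le u_{j+1},\qquad |e_j|\le4/j,
\end{equation}
$\xi_j$ has the law of $\log\chi^2_\nu-\E\log\chi^2_\nu$, and
$$
\P\big(\Omega_N\cap\{Y_j\ne Y_j^\circ\text{ for some }j\}\big)\le1/N .
$$
Moreover, $\P(\Omega_N)\to1$ uniformly over $d\in D$ and $\osc_1h\le\log N$.
\end{prop}

The second ingredient is deterministic. If a class does not imitate $s\log$, its members cannot show a slope of sign $s$ over many scales without a proportional lack of fit.

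\begin{prop}\label{fit}
Let $\K$ be a shape class, and let $\varepsilon\in(0,1)$ be such that no $h\in\K$ satisfies \eqref{imit}. Put
$$
w=\varepsilon/3,\qquad p=J\big(\lceil w^{-1}\log(1/\varepsilon)\rceil+2\big),\qquad B_l=[e^{-(l+1)w},e^{-lw}] .
$$
Then for all $h\in\K$, $k\ge0$, $c\in\R$, $\theta>0$, and all points $t_l\in B_l$ and $y_l\in\log B_l$,
$$
\max_{k\le l<k+p}|h(t_l)-c-s\theta y_l|>\theta w .
$$
\end{prop}

\section{The adaptive data-driven confidence bounds}\label{adapt}
Fix $\alpha\in(0,1/2)$. A lower bound $\lo_N$ is honest on $\K$ if $\P_{d,h}(\lo_N\le d)\ge1-\alpha$ for all $N$ and all $(d,h)\in D\times\K$. Honest upper bounds and intervals are defined in the same way. All our bounds are set to $\pm\infty$, and our estimator to $0$, when $\Omega_N$ fails or when $N$ is below a constant depending on $\K$ and $\alpha$.

\subsection{The classification}
Suppose that $\K$ fails to imitate at least one sign. Take $w$, $p$ and $B_l$ from Proposition \ref{fit}, with an $\varepsilon$ that works for each sign not imitated. The scale index $k$ runs from the first integer with $e^{-kw}\le1/2$ to the first integer with $e^{-kw}\le N^{-1}\log^8N$, and
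$$
\sigma_k=(Ne^{-kw})^{-1/2}.
$$
For each band $B_l$, take the indices $j$ with $[u_j,u_{j+1}]\subset B_l$, and drop the last one if their number is odd. Let $\bar x_l$ be the mean of the corresponding $x_j$. Let $\bar Y_l^0$ and $\bar Y_l^1$ be the means of the $Y_j$ with even and with odd index. For $\iota=0,1$, regress $(\bar Y_l^\iota)_{k\le l<k+p}$ on $(\bar x_l)_{k\le l<k+p}$ by least squares, with an intercept. Write the slope as $2-2\widehat d^{\,\iota}_k$, and let $R^\iota_k$ be the largest absolute residual.

With a large constant $A=A(\K,\alpha)$, the one-sided bounds are
\begin{equation}\label{oneside}
\lo_N=\max_k\Big(\widehat d^{\,1}_k-\frac{R_k^1+A\sigma_k\sqrt{\log\log N}}{2w}\Big),\qquad
\up_N=\min_k\Big(\widehat d^{\,1}_k+\frac{R_k^1+A\sigma_k\sqrt{\log\log N}}{2w}\Big).
\end{equation}
For the interval, the even blocks select the scale and the odd blocks are used for inference:
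\begin{equation}\label{twoside}
\widehat k=\operatorname*{Argmin}_k\,(R_k^0+\sigma_k),\qquad \widetilde d_N=\widehat d^{\,1}_{\widehat k},\qquad
\mathcal I_N=\Big\{x:\ |x-\widetilde d_N|\le\frac{R^1_{\widehat k}+A\sigma_{\widehat k}}{2w}\Big\}.
\end{equation}
Accuracy is measured against the best compromise between bias and standard deviation,
$$
r_N(h,x)=\inf\Big\{\osc_bh+\sqrt{x/(Nb)}\ :\ N^{-1}\log^8N\le b\le1\Big\}.
$$
On the ball $H(\beta,K)=\{h:\osc_bh\le Kb^\beta\text{ for all }b\in(0,1]\}$, for $1\le x\le\log N$ and large $N$, we have $r_N(h,x)\le(K+1)(x/N)^{\beta/(1+2\beta)}$. For constant $h$, $r_N(h,1)=N^{-1/2}$.

\begin{thm}\label{main}
Let $\K$ be a shape class.
\begin{enumerate}
\item If $\K$ imitates $-\log$, every honest lower bound satisfies $\P_{d,0}(\lo_N\le-0.5)\ge1-\alpha$ for all $N$ and $d\in D$. If $\K$ imitates $+\log$, every honest upper bound satisfies $\P_{d,0}(\up_N\ge d^+)\ge1-\alpha$. If $\K$ is also closed under addition, the same holds under every $\P_{d,h}$ with $h\in\K$.
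\item If $\K$ does not imitate $-\log$, the lower bound in \eqref{oneside} is honest and
$$(d-\lo_N)_+=O_P\big(r_N(h,\log\log N)\big).$$
If $\K$ does not imitate $+\log$, the upper bound in \eqref{oneside} is honest and $(\up_N-d)_+$ is of the same order.
\item If $\K$ imitates neither sign, the interval $\mathcal I_N$ is honest. Its length and the error $|\widetilde d_N-d|$ are $O_P\big(r_N(h,1)\big)$.
\end{enumerate}
The $O_P$ statements are uniform over $d\in D$ and $h\in\K$ with $\osc_1h\le\log N$.
\end{thm}

The rate in part 2 cannot be improved when the other sign is imitated. The rate in part 3 is optimal for $\mathcal S_\gamma$, although a smaller class may allow a faster one.

\begin{thm}\label{lower}
Let $\eta>0$.
\begin{enumerate}
\item Suppose that the shape class $\K$ imitates at least one sign, and let $0<\beta_-<\beta_+$. There is $c>0$ such that, for all large $N$ and every statistic $T_N$,
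$$
\sup_{\beta_-\le\beta\le\beta_+}\ \sup_{d\in D,\ h\in\K\cap H(\beta,1)}\P_{d,h}\Big(|T_N-d|\ge c\Big(\frac{\log\log N}N\Big)^{\beta/(1+2\beta)}\Big)\ge1-\eta .
$$
\item Let $\beta>\gamma>0$, $h(u)=u^\beta$ and $d\in D$. There is $c>0$ such that, for large $N$, every interval that is honest on $\mathcal S_\gamma$ has length at least $cN^{-\beta/(1+2\beta)}$ with $\P_{d,h}$-probability at least $1-2\alpha-\eta$.
\end{enumerate}
\end{thm}

\noindent Theorems \ref{main} and \ref{lower} immediately give the following.

\begin{cor}
For a shape class $\K$, the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $\K$ imitates neither $+\log$ nor $-\log$.
\item[\rm(b)] There is an honest interval which, for some $N$ and $d$, has both endpoints in $D$ with $\P_{d,0}$-probability larger than $\alpha$.
\item[\rm(c)] There is an honest interval whose length is $O_P(N^{-\beta/(1+2\beta)})$ uniformly on $D\times(\K\cap H(\beta,K))$, for all $\beta,K>0$.
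\item[\rm(d)] There is an estimator whose error is $O_P(N^{-\beta/(1+2\beta)})$ in the same sense.
\end{itemize}
\end{cor}

\subsection{The exact constant under monotonicity}
The iterated logarithm is caused by functions $h$ that are flat near $0$. We now show that an honest bound on $\mathcal M^+$ need not lose anything at the functions considered by Bardet and Dola, namely
\begin{equation}\label{second}
h(u)=h(0)+cu^\beta+O(u^{\beta+\eta})\quad(u\to0),\qquad c\ne0,\quad\beta>0,\quad\eta>0 .
\end{equation}
Let $\Phi$ be the standard normal distribution function and $q_t=\Phi^{-1}(t)$. Fix a target probability $\tau\in(\alpha,1)$; the choice $\tau=1/2$ optimizes the median distance between the bound and $d$. Put $z=q_{1-\alpha}+q_\tau$ and
\begin{equation}\label{bN}
b_N=\Big(\frac{\pi z^2(1+\beta)^3(1+2\beta)}{2\beta^4c^2N}\Big)^{1/(1+2\beta)},\qquad
\Delta_N=\frac{\beta\,|c|\,b_N^\beta}{2(1+\beta)},\qquad
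\psi_\beta(u)=-\log u-\frac{1+\beta}\beta(1-u^\beta).
\end{equation}
The function $\psi_\beta$ has zero integral on $(0,1)$, where it changes sign once, from positive to negative.

The indices $j$ divisible by $\lceil\log N\rceil$ form a pilot sample. Let $a=\exp(-\sqrt{\log N})$, let $\bar Y(t)$ be the mean of the pilot $Y_j$ with $t\le u_j\le t(1+N^{-1/4})$, and put
$$
V(t)=\bar Y(4t)-2\bar Y(2t)+\bar Y(t),\qquad \widehat\beta=\log_2\frac{V(2a)}{V(a)},\qquad \widehat c=\frac{V(a)}{a^{\widehat\beta}(2^{\widehat\beta}-1)^2}.
$$
Let $\widehat b$ be given by \eqref{bN} with $(\widehat\beta,\widehat c)$ in place of $(\beta,c)$. Give the weight $\psi_{\widehat\beta}(u_j/\widehat b)$ to each non-pilot index $j\le n$ with $u_j\le\widehat b$, and zero to the others. Multiply the negative weights by a common factor so that the resulting weights $w_j$ sum to zero. Let $q(w)$ be the $(1-\alpha+1/N)$-quantile of $\sum w_j\xi_j$ for fixed weights, whose law is known. Finally define
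\begin{equation}\label{star}
\lo^*_N=1+\frac{\sum w_jY_j-4\sum|w_j|/j-q(w)}{2S},\qquad S=-\sum w_jx_j>0 .
\end{equation}
We set $\lo_N^*=-\infty$ if $\widehat\beta$ is not a positive number or if the weights do not take both signs.

\begin{thm}\label{sharp}
\begin{enumerate}
\item The bound $\lo_N^*$ is honest on $\mathcal M^+$.
\item If $h\in\mathcal M^+$ satisfies \eqref{second}, then under $\P_{d,h}$
$$
\frac{d-\lo_N^*}{\Delta_N}\ \xrightarrow[N\to\infty]{\mathcal L}\ 1-\frac{2\beta}{(1+2\beta)z}\big(q_\tau+\mathcal N(0,1)\big).
$$
In particular, $\P_{d,h}(d-\lo^*_N<\Delta_N)\to\tau$.
\item Suppose also that $h'$ is continuous and positive on $(0,1]$, with $uh'(u)\sim c\beta u^\beta$ as $u\to0$. Then every lower bound $\lo_N$ that is honest on $\mathcal M^+$ satisfies, for all $t>0$,
$$
\limsup_{N\to\infty}\P_{d,h}(d-\lo_N<t\Delta_N)\le\Phi\big(t^{1+1/(2\beta)}z-q_{1-\alpha}\big).
$$
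The right-hand side equals $\tau$ at $t=1$.
\end{enumerate}
In parts 2 and 3, $d$ may vary with $N$ in a compact subset of $D$. The symmetric statements hold on $\mathcal M^-$ for the upper bound $\up^*_N$, obtained by adding the two corrections in \eqref{star} instead of subtracting them, with $q(-w)$ in place of $q(w)$.
\end{thm}

\section{Stationarity, non-stationarity and fractional unit roots tests}\label{tests}
A shape class $\K$ is fixed. A test has level $\alpha$ if its rejection probability is at most $\alpha$ for every $N$, every $h\in\K$ and every $d$ in the null hypothesis. If $\K$ imitates neither sign, $\lo_N$ and $\up_N$ now denote the endpoints of $\mathcal I_N$, and $\rho_N(\beta)=N^{-\beta/(1+2\beta)}$. Otherwise they are given by \eqref{oneside}, and $\rho_N(\beta)=(\log\log N/N)^{\beta/(1+2\beta)}$.

\subsection{A stationarity test}
To test $H_0:d<0.5$ against $H_1:d\ge0.5$, we reject $H_0$ when $\lo_N\ge0.5$.

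\begin{popy}\label{P1}
If $\K$ does not imitate $-\log$, this test has level $\alpha$. For all $\beta,K>0$, its power tends to $1$ uniformly on $\K\cap H(\beta,K)$ when $(d-0.5)/\rho_N(\beta)\to\infty$. If $\K$ imitates $-\log$, every test of level $\alpha$ has power at most $\alpha$ against every non-stationary ARFIMA$(0,d,0)$ process with $d\in D$.

For $\K=\mathcal M^+$ and $h$ as in Theorem \ref{sharp}(3), the test based on $\lo_N^*$ has level $\alpha$ and limiting power $\tau$ at $d=0.5+\Delta_N$. No test of level $\alpha$ has a larger limiting power there.
\end{popy}

\subsection{Non-stationarity and fractional unit roots tests}
Take $d_0=0.5$ for the non-stationarity hypothesis $H_0':d\ge0.5$, and $d_0=1$ for the unit root hypothesis $H_0^{FUR}:d=1$. In both cases the alternative is $d<d_0$, and we reject when $\up_N<d_0$.

\begin{popy}\label{P2}
If $\K$ does not imitate $+\log$, these tests have level $\alpha$. For all $\beta,K>0$, their power tends to $1$ uniformly on $\K\cap H(\beta,K)$ when $(d_0-d)/\rho_N(\beta)\to\infty$. If $\K$ imitates $+\log$, every test of level $\alpha$ has power at most $\alpha$ against every ARFIMA$(0,d,0)$ process with $-0.5<d<d_0$.

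For $\K=\mathcal M^-$ and $-h$ as in Theorem \ref{sharp}(3), the tests based on $\up_N^*$ have level $\alpha$ and limiting power $\tau$ at $d=d_0-\Delta_N$. No test of level $\alpha$ has a larger limiting power there.
\end{popy}

Thus the choice of the null hypothesis depends on the assumed shape. Under $\mathcal M^-$, which describes persistent short-run dynamics, the data can establish stationarity but not non-stationarity. This agrees with the size distortion for the AR$(1)$ process recalled in the Introduction. Under $\mathcal M^+$, which describes added noise, the roles are reversed.

\section{Conclusion}\label{conclu}
For Gaussian processes and shape classes, the existence of data-driven inference on $d$ depends only on whether the class can approximate $\pm\log u$. When it cannot, the lack of fit between scales bounds the bias, and no constant in the expansion of the spectral density needs to be known.

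The results have three limits. Gaussianity provides the independence in Proposition \ref{coupling}, and we prove nothing for linear processes. The classification relies on (K1)--(K3), and for a class that is not closed under addition its negative part is proved only at constant $h$. Finally, the constants were chosen to keep the proofs short. Coverage holds for every $N$, but our bounds are infinite until $N$ is very large, and we make no claim on their numerical performance.

\section{Proofs}\label{proofs}
The letter $C$ denotes constants that may change from line to line. We begin with two lemmas.

\begin{lemma}\label{spaces}
For large $N$ there are subspaces $E_1,\ldots,E_n$ of $\R^N$, of a common dimension $\nu\sim2M$, that satisfy \eqref{leak}.
\end{lemma}
\begin{proof}
Let $c$ be the center of $I_j$ and $\rho=\pi M/N$ its half-length. Put $\delta=1/\log N$ and $R=\lceil17\log^2N\rceil$. Consider the Fourier frequencies $\lambda_k=2\pi k/N$ with $|\lambda_k-c|\le(1-2\delta)\rho$, and the complex vectors $a=(a_k)$ such that
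$$
\sum_ka_k(\lambda_k-c)^r=0\qquad(0\le r<R).
$$
They form a real vector space of dimension at least $\nu:=2(\lfloor(1-2\delta)M\rfloor-R)\sim2M$. Put $y_t=N^{-1/2}\sum_ka_ke^{-\ii t\lambda_k}$ and $v=\sqrt2\operatorname{Re}y$. Since $0<\lambda_k<\pi$, we have $|v|=|a|$. Moreover,
$$
\widehat y(\lambda)=N^{-1/2}(e^{\ii N\lambda}-1)\sum_ka_k\,g(\lambda-\lambda_k),\qquad g(\zeta)=\frac{e^{\ii\zeta}}{e^{\ii\zeta}-1}.
$$
For $\lambda\in[-\pi,\pi]\setminus I_j$, the function $\zeta\mapsto g(\lambda-\zeta)$ is holomorphic on the disc $|\zeta-c|\le(1-\delta)\rho$, and is bounded there by $C/(\delta\rho)\le N$. By Cauchy's estimates, at each $\lambda_k$ it differs from its Taylor polynomial of degree $R-1$ at $c$ by at most $N(1-\delta)^R/\delta\le N^{-16}\log N$. The polynomial contributes nothing to the sum. Hence $|\widehat y(\lambda)|\le N^{-16}|a|$ for large $N$. As $|\widehat v(\lambda)|\le|\widehat y(\lambda)|+|\widehat y(-\lambda)|$, any $\nu$-dimensional space of such vectors $v$ satisfies \eqref{leak}.
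\end{proof}

\begin{lemma}\label{info}
Fix $h\in C[0,1]$. Let $f=f_{d,h}$ with $d\in D$, and let $g$ be a spectral density such that
$$
|\log(g/f)|\le\delta\log(1+b^2/\omega^2),\qquad 1/N\le b\le1 .
$$
Let $P$ and $Q$ be the Gaussian laws of $U$ under $f$ and $g$. Let $1+\mu_1,\ldots,1+\mu_N$ be the eigenvalues of the covariance matrix of $Q$ relative to that of $P$. There are $\delta_0>0$ and $C$, depending only on $h$ and $d^+$, such that for $\delta\le\delta_0$,
\begin{equation}\label{kl}
\KL(Q\,\|\,P)\le C\delta^2Nb,\qquad \sum_k\mu_k^4\le C\delta^4Nb .
\end{equation}
Suppose in addition that $\delta\to0$, $b\to0$, $Nb\to\infty$, and that $\delta^{-1}\log(g/f)$, as a function of $\omega/b$, converges locally uniformly on $(0,\infty)$ to a continuous function $\varphi$. Then, even if $d$ varies with $N$,
\begin{equation}\label{hs}
\frac12\sum_k\mu_k^2\le\frac{\delta^2Nb}\pi\Big(\int_0^\infty\varphi^2+o(1)\Big).
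\end{equation}
\end{lemma}
\begin{proof}
{\bf Step 1.} Choose a basis $(v_k)$ of $\R^N$ such that the $\widehat v_k$ are orthonormal in $L^2(f)$ and orthogonal in $L^2(g)$. Then $\mu_k=\int(g/f-1)|\widehat v_k|^2f$. Jensen's inequality gives, for every convex $\Psi$, the Berezin-type bound
\begin{equation}\label{jensen}
\sum_k\Psi(\mu_k)\le\int_{-\pi}^\pi\Psi(g/f-1)\,\kappa,\qquad
\kappa(\lambda)=f(\lambda)\sum_k|\widehat v_k(\lambda)|^2=\sup_{v\in\mathbb C^N\setminus\{0\}}\frac{f(\lambda)|\widehat v(\lambda)|^2}{\int|\widehat v|^2f}.
\end{equation}

{\bf Step 2.} We bound the Christoffel--Darboux kernel $\kappa$ by the classical method of localizing polynomials. Let $F_L(t)=L^{-1}\sum_{0\le k<L}e^{\ii kt}$, so that $|F_L(t)|\le\min\{1,(L\omega(t))^{-1}\}$. Fix $\lambda\neq0$, and put $y(t)=\omega(t)/\omega(\lambda)$ and $\Pi(t)=y(t)^2F_L(t-\lambda)^3$. The trigonometric polynomial $\widehat v\,\Pi$ has at most $N+3L$ terms, and $\Pi(\lambda)=1$. By the Cauchy--Schwarz inequality, $|\widehat v(\lambda)|^2\le\frac{N+3L}{2\pi}\int|\widehat v\,\Pi|^2$. Since $\omega(t-\lambda)\ge\omega(\lambda)|y(t)-1|$, we obtain
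$$
\kappa(\lambda)\le\frac{N+3L}{2\pi}\,\sup_t\ y(t)^{2+2d}\,e^{h(\omega(\lambda))-h(\omega(t))}\min\big\{1,\big(L\omega(\lambda)|y(t)-1|\big)^{-6}\big\}.
$$
Here $1<2+2d<5$. Take $L=\lceil\varepsilon N\rceil$ and use the uniform continuity of $h$. As $\varepsilon>0$ is arbitrary,
\begin{equation}\label{k1}
\kappa(\lambda)\le(1+o(1))\,N/(2\pi)\qquad\text{when }N\omega(\lambda)\to\infty .
\end{equation}
With $L=N$ we get $\kappa\le CN$ on $\{N\omega\ge1/20\}$. Therefore, if $\int|\widehat v|^2f=1$, then $|\widehat vF_N|^2\le CN^{3-2d}$ on this set. The polynomial $\widehat vF_N$ has degree at most $2N$, and every point of the circle is within $\pi/(20N)$ of the set. Bernstein's inequality thus extends the bound to the whole circle, with another constant. On $\{N\omega<1/20\}$ we have $|F_N|\ge1/2$, so $\kappa\le CN(N\omega)^{2-2d}$ there. Using $Nb\geq1$ and $2-2d^+<0$, we conclude that everywhere
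\begin{equation}\label{k2}
\kappa\le CN\big(1+(\omega/b)^{2-2d^+}\big).
\end{equation}

{\bf Step 3.} Apply \eqref{jensen} to $\Psi(r)=r-\log(1+r)$, $r^2$ and $r^4$. With $\Lambda=\log(1+b^2/\omega^2)$, we have $\Psi(g/f-1)\le(\delta\Lambda)^me^{4\delta\Lambda}$, where $m=2,2,4$ respectively. Substitute $|\lambda|=2bu$, so that $2u/\pi\le\omega/b\le u$. If $8\delta_0<3-2d^+$, then $\Lambda^me^{4\delta_0\Lambda}(1+u^{2-2d^+})$ is dominated by a fixed integrable function of $u\in(0,\infty)$. Since $\KL(Q\,\|\,P)=\frac12\sum(\mu_k-\log(1+\mu_k))$, \eqref{k2} gives \eqref{kl}. Dominated convergence and \eqref{k1} give \eqref{hs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nogo}]
Choose $\beta<\beta''<\beta'<2$ and $a'$ with $\beta'/(1+2\beta')<a'<a$. Starting from $\delta_0=b_0=1/10$, we construct
$$
f_j=\prod_{k<j}(1+b_k^2/\omega^2)^{\delta_k},\qquad d_j=1+\sum_{k<j}\delta_k\qquad(j\ge1).
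$$
Each $f_j$ satisfies $IG(d_j,2)$, with $c_1/c_0=\sum_{k<j}\delta_k\big(\frac1{12}+\frac1{4b_k^2}\big)\ne0$.

Given $f_j$, we choose $N_j>N_{j-1}$ and put $\delta_j=N_j^{-a'}$ and $b_j=\delta_j^{1/\beta'}$. We may take $a'<\beta'$, so that $N_jb_j\ge1$. As $N_j\to\infty$ we have $\delta_j^2N_jb_j\to0$. By the hypothesis, Lemma \ref{info} and Pinsker's inequality, we can take $N_j$ so large that
\begin{itemize}
\item $\delta_j\le20^{-j}$;
\item the event $A_j=\{\up_{N_j}\le d_j+N_j^{-a}\}$ has probability at least $1-2^{-j}$ under $f_j$;
\item the laws of $(U_1,\ldots,U_{N_j})$ under $f_j$ and $f_{j+1}$ are within $2^{-j}$ in total variation.
\end{itemize}
Then $d=\lim d_j<1.25$. Since $\sum\delta_k|\log b_k|<\infty$, the sequence $f_j$ converges, monotonically and in $L^1$, to
$$
f=C\omega^{2-2d}e^{h(\omega)},\qquad h(u)=\sum_k\delta_k\log(1+u^2/b_k^2).
$$
We have $|h(u)|\le Cu^{\beta''}\sum_k\delta_kb_k^{-\beta''}=O(u^{\beta''})$ and $|uh'(u)|\le2\sum\delta_k$. So $f$ satisfies $IG(d,\beta)$ with $c_1=0$.

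Total variation does not increase when coordinates are dropped. Hence the laws of $(U_1,\ldots,U_{N_j})$ under $f_j$ and $f$ are within $2^{1-j}$, and $\P(A_j)\to1$ under $f$. On $A_j$ we have $\up_{N_j}<d_j+\delta_j\le d$, which proves the claim. For lower bounds, replace each exponent $\delta_k$ by $-\delta_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{coupling}]
Write $f=f_{d,h}$, $s^2=\int f$ and $U_t=\int e^{\ii t\lambda}\,dW(\lambda)$. Given an orthonormal basis $(v_k)$ of $E_j$, define the real vectors
$$
A_j=\Big(\int\widehat v_k\,dW\Big)_{k\le\nu},\qquad A_j^\circ=\Big(\int_{|\lambda|\in I_j}\widehat v_k\,dW\Big)_{k\le\nu}.
$$
Then $Q_j=|A_j|^2$, and the $A_j^\circ$ are independent Gaussian vectors. Write $A_j^\circ=\Sigma_j^{1/2}G_j$ with $G_j$ standard, and put $\theta_j=G_j/|G_j|$, so that
$$
\log|A_j^\circ|^2=\log|G_j|^2+\log(\theta_j^\intercal\Sigma_j\theta_j).
$$
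The two terms are independent. Moreover, $\theta_j^\intercal\Sigma_j\theta_j=\int_{|\lambda|\in I_j}|\widehat v|^2f$ for a unit vector $v\in E_j$. By \eqref{leak} and the mean value theorem, this equals $2\pi f(\lambda_j')$ times a factor in $[1-N^{-30},1]$, for a point $\lambda_j'\in I_j$ that depends measurably on $G_j$.

Define $Y_j^\circ$ from $|A^\circ_j|^2$ as $Y_j$ was defined from $Q_j$. Put $u_j'=\omega(\lambda_j')$ and $\xi_j=\log|G_j|^2-\E\log\chi^2_\nu$. Since $0\le\log u_j'-x_j\le1/j$ and $|2-2d|\le3$, \eqref{reg} holds.

By \eqref{leak}, $\E\sum_j|A_j-A_j^\circ|^2\le N^{-29}s^2$. Also $\P(|U_1|<sN^{-2})\le N^{-2}$. So, outside an event of probability $2N^{-2}$,
\begin{equation}\label{close}
\max_j|A_j-A_j^\circ|\le N^{-13}s\le N^{-11}|U| .
\end{equation}
On $\Omega_N$ this implies $\big|\log Q_j-\log|A_j^\circ|^2\big|\le3N^{-5}$. The two roundings then agree, unless $\log|A_j^\circ|^2$ is within $3N^{-5}$ of the grid $(\Z+\frac12)/N$. The density of $\log\chi^2_\nu$ is unimodal and bounded by $C\sqrt\nu\le N$, so its sum over any grid of mesh $1/N$ is at most $2N$. Conditioning on $\theta_j$, we see that the exceptional event has probability at most $12N^{-4}$ for each $j$. The total is less than $1/N$.

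Finally suppose that $\osc_1h\le\log N$. Then $f\ge N^{-4}e^{\max h}\ge N^{-4}s^2/C$ on every $I_j$. With probability tending to $1$ we have \eqref{close}, $|U|\le Ns$ and $\min_j|G_j|\ge1$. These imply $|A_j|\ge N^{-3}|U|/C$ for all $j$, and hence $\Omega_N$ for large $N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fit}]
Suppose that the maximum is at most $\theta w$. By (K1) we may take $\theta=1$ and $c=0$. The points $t_l$ are ordered, so by (K3) some $p/J$ consecutive ones, starting at $t_m$ say, lie in an interval on which $h$ is monotone. The last of them is at most $e^{-(p/J-2)w}t_m\le\varepsilon t_m$.

Let $u$ lie between two consecutive points $t_{l+1}$ and $t_l$ of this group. The numbers $y_l$, $y_{l+1}$ and $\log u$ belong to an interval of length $2w$. Thus $h(t_l)$ and $h(t_{l+1})$ are both within $3w=\varepsilon$ of $s\log u$, and by monotonicity so is $h(u)$. The function $u\mapsto h(t_mu)-s\log t_m$ belongs to $\K$ and satisfies \eqref{imit}, a contradiction.
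\end{proof}

By Proposition \ref{coupling}, we may analyze each procedure with $Y_j^\circ$ in place of $Y_j$. This costs at most $1/N$ in coverage, because the bounds are infinite outside $\Omega_N$. It costs $o(1)$ in statements about accuracy. We shall also use
\begin{equation}\label{xi}
\operatorname{Var}\xi_j\sim2/\nu\sim1/M,\qquad \E e^{t\xi_j}\le e^{Ct^2/\nu}\quad(|t|\le\nu/4).
\end{equation}
Both follow from $\E(\chi^2_\nu)^t=2^t\Gamma(\nu/2+t)/\Gamma(\nu/2)$.

\begin{proof}[Proof of Theorem \ref{main}]
{\bf Step 1: the negative part.} Suppose that $\K$ imitates $s\log$, and let $k_\varepsilon\in\K$ satisfy \eqref{imit}. Take $d,d'\in D$ with $s(d'-d)>0$. By (K1) and (K2), the function $h_\varepsilon(u)=2|d'-d|\,k_\varepsilon(u\vee\varepsilon)$ belongs to $\K$, and
$$
f_{d',h_\varepsilon}=f_{d,0}\,\Big(\frac{\omega\vee\varepsilon}\omega\Big)^{2(d'-d)}e^{O(\varepsilon)} .
$$
Both densities have integral $O(\varepsilon^{3-2d})$ over $\{\omega\le\varepsilon\}$. Hence $f_{d',h_\varepsilon}\to f_{d,0}$ in $L^1$ as $\varepsilon\to0$. For fixed $N$ the covariance matrices converge to a nonsingular limit, so
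\begin{equation}\label{tv}
\P_{d',h_\varepsilon}\to\P_{d,0}\quad\text{in total variation}.
\end{equation}
For $s=-1$, an honest lower bound therefore satisfies $\P_{d,0}(\lo_N\le d')\ge1-\alpha$, and we let $d'$ decrease to $-0.5$. The case $s=1$ is symmetric. If $\K$ is closed under addition, the same argument applies to $h+h_\varepsilon$.

\medskip
{\bf Step 2: the lack of fit bounds the bias.} For $k\le l<k+p$, the number of indices of each parity in the band $B_l$ is of exact order $1/(M\sigma_k^2)$, and so are the indices themselves. By \eqref{reg} and the intermediate value theorem,
\begin{equation}\label{band}
\bar Y_l^\iota=(2-2d)\bar x_l+h(t_l^\iota)+\zeta_l^\iota,\qquad t_l^\iota\in B_l .
\end{equation}
Here $h(t_l^\iota)$ is the mean of the $h(u_j')$ of parity $\iota$, and $\zeta_l^\iota$ is the mean of the corresponding $\xi_j$ up to a term $O(M\sigma_k^2)$. The variable $\zeta_l^\iota$ depends only on the blocks of parity $\iota$. Since $\sigma_k\le C\log^{-4}N$,
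\begin{equation}\label{small}
M\sigma_k^2\log N\le C\sigma_k .
\end{equation}
Put $Z_k^\iota=\max_{k\le l<k+p}|\zeta^\iota_l|$. By \eqref{xi}, \eqref{small} and Chernoff's bound,
\begin{equation}\label{Z}
\E Z_k^\iota\le C\sigma_k,\qquad \P(Z_k^\iota>C\sigma_ky)\le2pe^{-y^2}\quad(1\le y\le\log N).
\end{equation}
These constants do not depend on $(d,h)$.

Comparing \eqref{band} with the fitted line, we find a number $c$ such that
$$
\max_{k\le l<k+p}\big|h(t_l^\iota)-c-2(d-\widehat d^{\,\iota}_k)\bar x_l\big|\le R_k^\iota+Z_k^\iota .
$$
If $\K$ does not imitate $s\log$, Proposition \ref{fit} now gives
\begin{equation}\label{key}
s\,(d-\widehat d^{\,\iota}_k)\le\frac{R_k^\iota+Z_k^\iota}{2w}.
\end{equation}
On the other hand, the design points $\bar x_l$ have range at least $w$, because $p\ge3$. So \eqref{band} also gives
\begin{equation}\label{oracle}
|\widehat d^{\,\iota}_k-d|+R_k^\iota\le C\big(\osc_{e^{-kw}}h+Z_k^\iota\big).
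\end{equation}
For $x\ge1$, the minimum over $k$ of $\osc_{e^{-kw}}h+\sigma_k\sqrt x$ is at most $Cr_N(h,x)$.

\medskip
{\bf Step 3: one-sided bounds.} There are $O(\log N)$ values of $k$. By \eqref{Z}, for large $A$ and $N$, the inequalities $Z_k^1\le A\sigma_k\sqrt{\log\log N}$ hold for all $k$ with probability at least $1-\alpha/2$. Together with \eqref{key}, this proves honesty. The accuracy follows from \eqref{Z} and \eqref{oracle}, applied to the $k$ that minimizes $\osc_{e^{-kw}}h+\sigma_k\sqrt{\log\log N}$.

\medskip
{\bf Step 4: the interval.} The index $\widehat k$ is independent of all the $Z_k^1$. By \eqref{Z} and Markov's inequality, $\P(Z^1_{\widehat k}>A\sigma_{\widehat k})\le C/A\le\alpha/2$. Since \eqref{key} now holds for both signs, $\mathcal I_N$ is honest.

Suppose that $\osc_1h\le\log N$, and write $r=r_N(h,1)$. By (K3), the total variation of $h$ is at most $J\log N$. Pairing consecutive blocks and using \eqref{small}, we get
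$$
|h(t_l^0)-h(t_l^1)|\le CM\sigma_k^2\log N\le C\sigma_k\qquad(k\le l<k+p).
$$
The two regressions have the same design, so
\begin{equation}\label{R01}
R_k^1\le R_k^0+C(\sigma_k+Z_k^0+Z_k^1).
\end{equation}
The definition of $\widehat k$, \eqref{Z} and \eqref{oracle} give $\E(R^0_{\widehat k}+\sigma_{\widehat k})\le Cr$. For any $B>0$, on the event $\{\sigma_{\widehat k}\le Br\}$ we have
$$
Z^0_{\widehat k}+Z^1_{\widehat k}\le\sum_{k:\ \sigma_k\le Br}(Z_k^0+Z_k^1).
$$
The right-hand side has expectation at most $CBr$, because $(\sigma_k)$ is a geometric sequence. Hence $Z^0_{\widehat k}+Z^1_{\widehat k}=O_P(r)$, and by \eqref{R01}, $R^1_{\widehat k}=O_P(r)$. This bounds the length of $\mathcal I_N$, and \eqref{key} bounds $|\widetilde d_N-d|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
{\bf Part 1.} Let $\K$ imitate $s\log$, and take $P=\P_{1,0}$. For a small $c>0$ and $\beta_j\in[\beta_-,\beta_+]$, put
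$$
b_j=(\log\log N/N)^{1/(1+2\beta_j)},\qquad \delta_j=3c\,b_j^{\beta_j}.
$$
We can choose $m\ge C^{-1}\log N$ exponents $\beta_j$ such that $\delta_{j+1}=\delta_j/2$. Let $k_j\in\K$ satisfy \eqref{imit} with $\varepsilon=b_j^2$, and define
$$
d_j=1+s\delta_j,\qquad h_j(u)=2\delta_j\,k_j(u\vee b_j),\qquad P_j=\P_{d_j,h_j}.
$$
Then $h_j\in\K$. It is constant on $[0,b_j]$, and for $u>b_j$,
$$
\osc_uh_j\le2\delta_j\big(\log(u/b_j)+2\big)\le6c\,(2+1/\beta_-)\,u^{\beta_j}.
$$
So $h_j\in H(\beta_j,1)$ when $c$ is small. Moreover,
$$
|\log(f_{d_j,h_j}/f_{1,0})|\le2\delta_j\big(\log_+(b_j/\omega)+b_j^2\big)\le C\delta_j\log(1+b_j^2/\omega^2),
$$
and Lemma \ref{info} gives $\KL(P_j\,\|\,P)\le Cc^2\log\log N$.

The events $A_j=\{|T_N-d_j|<\delta_j/3\}$ are disjoint, so $P(A_j)\le1/m$ for some $j$. For this $j$, the inequality $P_j(A_j)\log(1/P(A_j))\le\KL(P_j\,\|\,P)+\log2$ yields $P_j(A_j)\le Cc^2+o(1)$. This is less than $\eta$ when $c$ is small and $N$ is large.

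\medskip
{\bf Part 2.} Put $b=N^{-1/(1+2\beta)}$, $\delta=cb^\beta$ and $h_1(u)=u^\beta+2\delta\log(u\vee b)$. The function $k=h_1-h_1(0)$ satisfies, for $u\neq b$,
$$
uk'(u)-\gamma k(u)\ge(\beta-\gamma)u^\beta-2\gamma\delta\log_+(u/b)\ge(\beta-\gamma-2\gamma c/\beta)\,u^\beta .
$$
So $h_1\in\mathcal S_\gamma$ for small $c$. Since $\log(f_{d+\delta,h_1}/f_{d,h})=2\delta\log_+(b/\omega)$, Lemma \ref{info} shows that $\P_{d+\delta,h_1}$ and $\P_{d,h}$ are within $Cc\le\eta$ in total variation. An honest interval therefore contains both $d$ and $d+\delta$ with $\P_{d,h}$-probability at least $1-2\alpha-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
{\bf Step 1: honesty.} Condition on the pilot blocks. The weights are then fixed, and the other $\xi_j$ keep their joint law. The weights sum to zero, the positive ones precede the negative ones, and $h(u_j')$ is nondecreasing in $j$. Hence $\sum w_jh(u_j')\le0$. By \eqref{reg},
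\begin{equation}\label{excess}
2S\,(d-\lo_N^*)=-\sum w_jh(u_j')+\Big(q(w)-\sum w_j\xi_j\Big)+\Big(4\sum|w_j|/j-\sum w_je_j\Big).
\end{equation}
The first and third terms are nonnegative. The second is nonnegative with probability $1-\alpha+1/N$, and the extra $1/N$ pays for the coupling.

\medskip
{\bf Step 2: the limit law.} Write $\psi=\psi_\beta$ and $\|\psi\|^2=\int_0^1\psi^2$. Direct integration gives
\begin{equation}\label{ints}
-\int_0^1\psi\log u\,du=\frac\beta{1+\beta},\quad
-\int_0^1\psi\,u^\beta du=\frac{\beta^2}{(1+\beta)^2(1+2\beta)},\quad
\|\psi\|^2=\frac{2\beta^2}{(1+\beta)(1+2\beta)} .
\end{equation}
The definition \eqref{bN} is therefore equivalent to
\begin{equation}\label{balance}
cb_N^\beta=\frac{2(1+\beta)}\beta\Delta_N,\qquad 4\Delta_N^2\|\psi\|^2\,\frac{Nb_N}\pi=z^2 .
\end{equation}

For $t\in\{a,2a,4a,8a\}$, the mean $\bar Y(t)$ involves $N^{3/4-o(1)}$ blocks, and $N^{-1/4}=o(a^{\beta+\eta})$. So \eqref{reg} and \eqref{second} give
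$$
\bar Y(t)=h(0)+(2-2d)\log t+ct^\beta+O_P(a^{\beta+\eta}).
$$
Hence $V(t)=ct^\beta(2^\beta-1)^2(1+O_P(a^\eta))$ for $t=a$ and $t=2a$, and $\widehat\beta-\beta=O_P(a^\eta)$. As $a^\eta\log N\to0$, it follows that $\widehat c\to c$ and $\widehat b/b_N\to1$ in probability.

Let $m=Nb_N/(\pi M)$. The points $u_j/\widehat b\le1$ are asymptotically equally spaced with step $1/m$, and the proportion of pilot indices tends to $0$. The functions summed below are bounded by powers of $1+|\log u|$, so their Riemann sums converge. In particular, the factor applied to the negative weights tends to $1$. Using $\sum w_j=0$, we get in probability
$$
\frac Sm\to-\int_0^1\psi\log u\,du,\qquad \frac{\sum w_jh(u_j')}{mcb_N^\beta}\to\int_0^1\psi\,u^\beta du,\qquad \frac{\sum w_j^2}m\to\|\psi\|^2 .
$$
Since $\max|w_j|=O_P(\log N)$, \eqref{xi} and Lyapunov's theorem apply conditionally on the pilot blocks. With $v_N=\|\psi\|\sqrt{m/M}$, they show that $\sum w_j\xi_j/v_N$ converges in law to a standard normal variable $G$, and that $q(w)/v_N\to q_{1-\alpha}$. The third term of \eqref{excess} is $O_P(\log^2N)=o_P(v_N)$. By \eqref{balance}, $v_N/m=2\Delta_N\|\psi\|^2/z$. Substituting \eqref{ints} in \eqref{excess}, we obtain
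$$
\frac{d-\lo_N^*}{\Delta_N}\ \xrightarrow{\ \mathcal L\ }\ \frac1{1+2\beta}+\frac{2\beta}{(1+2\beta)z}\,(q_{1-\alpha}-G).
$$
This is the stated limit, because $q_{1-\alpha}=z-q_\tau$.

\medskip
{\bf Step 3: optimality.} Put $\delta=t\Delta_N$ and $b=t^{1/\beta}b_N$, so that $c\beta b^\beta=2(1+\beta)\delta$. Define
$$
h_1(u)=h(u\vee b)-2\delta\log(u\vee b).
$$
By the assumptions on $h'$, we have $\inf_{u\ge b}uh'(u)\ge(1-o(1))\,c\beta b^\beta>2\delta$ for large $N$. Thus $h_1\in\mathcal M^+$. Let $P=\P_{d,h}$ and $Q=\P_{d-\delta,h_1}$. Their spectral densities agree for $\omega\ge b$. For $u=\omega/b\le1$,
$$
\log\frac{f_{d-\delta,h_1}}{f_{d,h}}=2\delta\log u+h(b)-h(bu)=-2\delta\,\big(\psi(u)+o(1)\big),
$$
uniformly in $u$. Lemma \ref{info} and \eqref{balance} give $\max_k|\mu_k|\to0$ and $\limsup\frac12\sum\mu_k^2\le t^{2+1/\beta}z^2$.

Under $P$, with independent standard normal variables $G_k$,
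$$
\log\frac{dQ}{dP}=\frac12\sum_k\Big(\frac{\mu_k}{1+\mu_k}G_k^2-\log(1+\mu_k)\Big).
$$
Along any subsequence on which $\frac12\sum\mu_k^2\to\sigma^2$, this converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$. The Neyman--Pearson lemma then shows that, for any events $A_N$,
\begin{equation}\label{NP}
Q(A_N)\le\alpha\ \text{ for all large }N\quad\Longrightarrow\quad\limsup P(A_N)\le\Phi\big(t^{1+1/(2\beta)}z-q_{1-\alpha}\big).
\end{equation}
Part 3 follows by taking $A_N=\{\lo_N>d-\delta\}$.

All the estimates are uniform for $d$ in compact subsets of $D$. On $\mathcal M^-$ the same weights give $\sum w_jh(u_j')\ge0$, and the least favorable law has parameters $d+\delta$ and $h(u\vee b)+2\delta\log(u\vee b)$. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Properties \ref{P1} and \ref{P2}]
Under the null hypothesis, a rejection implies that the bound fails to cover $d$, which gives the level. The power statements follow from parts 2 and 3 of Theorem \ref{main} and from Theorem \ref{sharp}(2). The impossibility statements follow from \eqref{tv}, with $d'$ in the null hypothesis. Optimality follows from \eqref{NP} with $t=1$. For the stationarity test, note that the level constraint extends from $d<0.5$ to $d=0.5$, because $d\mapsto\P_{d,h}$ is continuous in total variation.
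\end{proof}

\end{document}
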